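\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\graph}{\mathcal G}
\newcommand{\hilb}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\gI}{g{\rm I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Stability and Instability of the Trace Criterion\\ for Quantum Markov Completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

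\begin{document}
\maketitle

\begin{abstract}
Lauritzen and Zwiernik showed that consistent, strictly positive clique
marginals $\cR$ on a chordal graph have a quantum Markov completion exactly when
a logarithmic junction-tree operator $T(\cR)$ has trace one. We ask whether a
small defect $\eta=1-\Tr T(\cR)$ forces $\cR$ to be close to the marginals of a
Markov state. We assume that the graph is connected and that the eigenvalues of
the marginals are bounded below. The answer depends on how the separators
overlap. If distinct separators are disjoint, the distance is at most
$K\eta^{1/(2d+2)}$, where $d$ is the largest Hilbert space dimension of a
separator. The exponent is optimal for every such graph, and $K$ depends only on
the eigenvalue bound and on how many cliques share a separator. If separators
may overlap, no bound independent of the size of the graph exists. We construct
chordal graphs of bounded degree on $O(n)$ qubits, with feasible marginals at
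constant distance from all Markov marginals, whose defect is doubly
exponentially small in $n$. For $n$ qubits and cliques bounded by a sufficiently
large constant, the worst H\"older exponent is $2^{-\Theta(n)}$.
\end{abstract}

\noindent\textbf{Keywords:} quantum marginal problem; chordal graph; quantum
Markov property; almost commuting operators; {\L}ojasiewicz exponent.

\section{Introduction}

Local descriptions of a quantum system are seldom known exactly. When a
criterion decides whether they fit a model, one therefore wants to know whether
a small violation of the criterion signals a small departure from the model. We
examine this for the problem of completing clique marginals on a chordal graph
to a Markov state.

For probability distributions the issue does not arise, because consistent
clique marginals always have a Markov extension. For density operators they need
not. Given a consistent family $\cR=\{\rho_C\}$ of strictly positive clique
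marginals, \citet{LZ} form
\[
T(\cR)=\exp\Bigl\{\sum_C\log\rho_C-\sum_S\nu(S)\log\rho_S\Bigr\},
\]
where $S$ runs over the separators and $\nu(S)$ is the multiplicity of $S$. They
prove that $\Tr T(\cR)\le1$, with equality exactly when a Markov completion
exists. The two quantities that we compare are the \emph{trace defect} and the
\emph{distance to the Markov marginals},
\[
\eta(\cR)=1-\Tr T(\cR),\qquad
\gamma(\cR)=\inf_{\omega\text{ Markov}}\ \max_C\|\rho_C-\omega_C\|_1 .
\]

Stability of a single conditional independence has been studied at length. The
states with vanishing conditional mutual information were described by
\citet{HJPW}. A small value does not imply closeness to such a state uniformly
in the dimension \citep{ILW,CSW}, although it does imply approximate
recoverability \citep{FR}. In fixed dimension, \citet{SBD} obtained closeness by
a compactness argument and left the rate open. A chordal graph imposes many
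conditional independences at once, and the repair of one may undo the repair of
another. Our subject is the cost of repairing them together.

Our first result concerns connected graphs whose distinct separators are
disjoint. These include trees and block graphs. If all eigenvalues of the
marginals are at least $\lambda$, then
\[
\gamma(\cR)\le K\,\eta(\cR)^{1/(2d+2)},
\]
where $d$ is the largest Hilbert space dimension of a separator
(Theorem~\ref{thm:stable}). The constant depends only on $\lambda$ and on the
largest number of cliques containing one separator, so the graph may be
arbitrarily large. The exponent is optimal for each such graph. For a tree of at
least three qubits it is $1/6$.

Our second result is that this fails once separators overlap
(Theorem~\ref{thm:unstable}). There are chordal graphs of bounded degree on
$O(n)$ qubits and feasible families $\cR_t$, $0<t\le1/2$, with eigenvalues
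bounded below, such that
\[
\gamma(\cR_t)\ge c_0t,\qquad \eta(\cR_t)\le Kt^{2F_n}.
\]
Here $F_n$ is the $n$th Fibonacci number and all constants are absolute. Thus
the dimensions of the cliques and separators do not control the stability of the
criterion. Exponential decay of the exponent is also the worst that can happen
with bounded cliques of qubits (Corollary~\ref{cor:worst}).

Both results are related to the rounding of almost commuting Hamiltonians. Terms
acting on two sites can be rounded to commuting terms with an error per term
that does not depend on the size of the system. This is due to \citet{Arad} for
projections on graphs of bounded degree, and to \citet{FNP}, with an explicit
rate, for qubits. Lemma~\ref{lem:rigid} shows that no such rounding exists for
terms on a larger, still bounded, number of qubits.

We borrow several ideas. Commuting algebras on a shared system appear in
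\citet{HJPW} and \citet{BV}, and rounding at a spectral gap is used by
\citet{SBD} and \citet{FNP}. Encoding arithmetic in incidence relations goes back
to von Staudt and underlies the universality theorem of \citet{Mnev}. Iterated
multiplication is the standard source of large {\L}ojasiewicz exponents; see
\citet{Kollar}.

Section~\ref{sec:prelim} relates the trace defect to entropies and commutators.
Section~\ref{sec:stable} proves the upper bounds on $\gamma(\cR)$, and
Section~\ref{sec:examples} gives the two constructions that limit them.
Appendix~\ref{app} proves the commutator estimate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic setup}

Each vertex $v$ of a finite set $V$ carries a Hilbert space $\hilb_v$ of finite
dimension at least two. We write $\cL_A$ for the operators on
$\hilb_A=\bigotimes_{v\in A}\hilb_v$, embedded in larger systems by tensoring
with the identity. A \emph{state} is a strictly positive density operator.
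Entropy, relative entropy and conditional mutual information are denoted by
${\rm S}$, ${\rm D}$ and ${\rm I}(A:B\mid S)$. The operator norm is
$\|\cdot\|$, and $\dist$ refers to the Hilbert--Schmidt norm $\|\cdot\|_2$. Both
$x\lesssim y$ and $x=O(y)$ mean a bound by a constant times $y$. We say in each
place what the constant depends on. We use freely that, in bounded dimension,
all norms are equivalent, $\exp$ is Lipschitz on bounded sets, and $\log$ is
Lipschitz on compact sets of positive definite operators.

An \emph{algebra} is a unital $*$-subalgebra. In a suitable basis it equals
$\bigoplus_iM_{n_i}\otimes I_{m_i}$, with blocks of \emph{size} $n_i$ and
\emph{multiplicity} $m_i$. Let $\cM'$ be the commutant of an algebra $\cM$, and
let $E_\cM$ be the orthogonal projection onto $\cM$. Averaging over the unitary
group of $\cM$ gives
\begin{equation}\label{eq:twirl}
x-E_{\cM'}x=\int[x,u]\,u^*\,du .
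\end{equation}
Write $\ad_Hx=[H,x]$ for self-adjoint $H$. If $\cM$ is invariant under $\ad_H$,
then so is $\cM'$ by the Jacobi identity, and $H\in\cM+\cM'$ by
\eqref{eq:twirl}. If $e_{kl}$ are matrix units of $\cL_A$ and
$x=\sum e_{kl}\otimes x_{kl}$, then the \emph{coefficients} $x_{kl}$ satisfy
\begin{equation}\label{eq:slice}
I_A\otimes x_{kl}=\sum_je_{jk}\,x\,e_{lj}.
\end{equation}
Hence an algebra between $\cL_A$ and $\cL_{A\cup S}$ equals $\cL_A\otimes\cT$
for an algebra $\cT\subseteq\cL_S$.

\subsection{Chordal graphs and the trace defect}

Throughout, $\graph$ is a connected chordal graph on $V$ that is not complete.
Cliques are maximal complete sets. The separators are the intersections of
adjacent cliques in a junction tree, and $d=\max_S\dim\hilb_S\ge2$. A state is
\emph{Markov} if ${\rm I}(A:B\mid S)=0$ whenever $S$ separates $A$ from $B$. The
global information of a state is
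\[
\gI(\graph)_\rho=\sum_C{\rm S}(\rho_C)-\sum_S\nu(S){\rm S}(\rho_S)-{\rm S}(\rho).
\]
We use three known facts.
\begin{enumerate}[(F1)]
\item $\gI(\graph)_\rho\ge0$, with equality if and only if $\rho$ is Markov
\citep[Proposition~3.9]{LZ}.
\item $\eta(\cR)\ge0$, with equality if and only if $\cR$ has a Markov
completion, which then equals $T(\cR)$ \citep[Theorem~3.10]{LZ}.
\item If $H$ is a sum of commuting self-adjoint terms supported on cliques, then
$e^H/\Tr e^H$ is Markov \citep[Theorem~3]{BP}.
\end{enumerate}

Deleting an edge with separator $S$ from the junction tree leaves two subtrees,
covering $A\cup S$ and $B\cup S$. We call the partition $(A,B,S)$ of $V$ a
\emph{cut}. By definition, $\gI(\graph)$ is the sum of ${\rm I}(A:B\mid S)$ and
the global informations of the two subtrees. Therefore
\begin{equation}\label{eq:cuts}
\max_{\rm cuts}{\rm I}(A:B\mid S)_\rho\le\gI(\graph)_\rho
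\le\sum_{\rm cuts}{\rm I}(A:B\mid S)_\rho ,
\end{equation}
where the second inequality follows by deleting leaves one at a time and using
strong subadditivity.

\begin{definition}
A consistent family $\cR$ is \emph{$\lambda$-positive} if
$\rho_C\succeq\lambda I$ for every clique. The \emph{stability exponent}
$\alpha(\graph)$ is the supremum of all $\alpha$ such that, for each
$\lambda>0$, there is a constant $K$ with $\gamma(\cR)\le K\eta(\cR)^\alpha$ for
all $\lambda$-positive $\cR$. The local dimensions are regarded as part of
$\graph$.
\end{definition}

The next lemma is a rearrangement of the divergence identities of \citet{LZ}.

\begin{lem}\label{lem:defect}
Let $c=\Tr T(\cR)$ and $\sigma=T(\cR)/c$.
\begin{enumerate}[(i)]
\item $\gI(\graph)_\sigma\le-\log c$, and
$\|\sigma_C-\rho_C\|_1^2\le-2\log c$ for every clique $C$.
\item If $\cR'$ is the restriction of $\cR$ to a subtree of the junction tree,
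then $\eta(\cR')\le\eta(\cR)$.
\item If $\cR$ consists of the marginals of a state $\rho$, then
$\gI(\graph)_\rho={\rm D}(\rho\|\sigma)-\log c\ge\eta(\cR)$.
\end{enumerate}
\end{lem}

\begin{proof}
For a state $\xi$, put
$\Delta_\cR(\xi)=\sum_C{\rm D}(\xi_C\|\rho_C)-\sum_S\nu(S){\rm D}(\xi_S\|\rho_S)$.
Expanding $\Tr\xi(\log\xi-\log T(\cR))$ gives
\begin{equation}\label{eq:variational}
{\rm D}(\xi\|\sigma)-\log c=\gI(\graph)_\xi+\Delta_\cR(\xi).
\end{equation}
This proves (iii). It also shows that $-\log c$ is the minimum of the right-hand
side. Delete a leaf of the junction tree and replace $\xi$ by its marginal on
the remaining cliques. Neither term on the right increases, by strong
subadditivity and monotonicity of relative entropy. This proves (ii). Deleting
leaves until only $C$ remains gives $\Delta_\cR(\xi)\ge{\rm D}(\xi_C\|\rho_C)$.
Now (i) follows from \eqref{eq:variational} with $\xi=\sigma$ and Pinsker's
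inequality.
\end{proof}

\subsection{Conditional independence and commutators}

\begin{lem}\label{lem:comm}
Let $(A,B,S)$ be a partition of $V$, let $\rho\succeq\lambda I$ be a state, and
put $H=\log\rho$. For all $a\in\cL_A$, $b\in\cL_B$ and $k\ge0$,
\[
\|[\ad_H^kb,a]\|\le K\,k!\,\|a\|\,\|b\|\;{\rm I}(A:B\mid S)_\rho^{1/2},
\]
where $K$ depends only on $\lambda$ and $\dim\hilb_V$.
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

For a self-adjoint $H$ on a multipartite space $\hilb$ and disjoint subsystems
$A,B$, define
\begin{align*}
q(x)&=\max\{\|[\ad_H^kb,x]\|:\ b\in\cL_B,\ \|b\|\le1,\ 0\le k<(\dim\hilb)^2\},\\
\delta_H(A,B)&=\max\{q(a):\ a\in\cL_A,\ \|a\|\le1\}.
\end{align*}
The seminorm $q$ has the following properties, with constants depending only on
bounds for $\dim\hilb$ and $\|H\|$.
\begin{enumerate}[(Q1)]
\item $q(I)=0$, $q(x^*)=q(x)$, and $q(xy)\le q(x)\|y\|+\|x\|q(y)$.
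\item $q(x)\lesssim\|x\|$ and $q([H,x])\lesssim q(x)$.
\item For $\Pi=E_{\cL_B'}$ we have $\|x-\Pi x\|\le q(x)$, and hence
$q(\Pi x)\lesssim q(x)$.
\item $q(f(x))\lesssim Lq(x)$ if $x=x^*$ and $f$ is $L$-Lipschitz.
\end{enumerate}
Property (Q1) is immediate. For (Q2), use $[y,[H,x]]=[H,[y,x]]-[[H,y],x]$ and
the Cayley--Hamilton theorem for $\ad_H$. Property (Q3) follows from
\eqref{eq:twirl}. For (Q4), comparing entries in an eigenbasis of $x$ gives
$\|[y,f(x)]\|_2\le L\|[y,x]\|_2$.

\section{Stability of the trace criterion}\label{sec:stable}

We begin with the graphs for which the exponent can be determined exactly.

\begin{thm}[Disjoint separators]\label{thm:stable}
Suppose that the distinct separators of $\graph$ are pairwise disjoint and that
each lies in at most $r$ cliques. Then every $\lambda$-positive family satisfies
\[
\gamma(\cR)\le K\,\eta(\cR)^{1/(2d+2)},
\]
where $K$ depends only on $\lambda$ and $r$. Moreover,
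$\alpha(\graph)=1/(2d+2)$.
\end{thm}

The proof first distributes each separator among the cliques that contain it, by
means of commuting algebras. These local choices are then assembled into a
family with trace one.

\subsection{Rounding at one separator}

In this subsection $H$ is self-adjoint on
$\hilb=\hilb_A\otimes\hilb_S\otimes\hilb_B$, and we allow $s=\dim\hilb_S$ to
equal one. Constants depend only on bounds for $\dim\hilb$ and $\|H\|$ and on
the constants in the hypotheses.

We enlarge subalgebras of $\cL_S$ in two ways. A \emph{split} replaces a block
$M_n\otimes I_{m+m'}$ by $(M_n\otimes I_m)\oplus(M_n\otimes I_{m'})$. A
\emph{merge} replaces $(M_n\otimes I_m)\oplus(M_{n'}\otimes I_m)$ by
$M_{n+n'}\otimes I_m$. The \emph{level} of an algebra is $\sum_i(n_i-1)$, which
is at most $s-1$. Splitting a block of size one preserves the level. Every other
split or merge increases it.

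\begin{lem}\label{lem:flag}
There are algebras $\C I=\cF_0\subset\dots\subset\cF_J=\cL_S$, each obtained from
its predecessor by a split or a merge, and numbers
$0=\mu_0\le\dots\le\mu_J$, such that
\begin{align}
q(x)&\ge\mu_j\dist(x,\cF_{j-1})&&(x\in\cL_S,\ 1\le j\le J),\label{eq:lower}\\
q(x)&\lesssim\mu_j\|x\|&&(x\in\cF_j,\ 0\le j\le J).\label{eq:upper}
\end{align}
\end{lem}

\begin{proof}
Suppose that the chain has been constructed up to $\cF_{j-1}\ne\cL_S$. Let
$\mu_j$ be the minimum of $q(x)$ over $x\in\cL_S$ with $\dist(x,\cF_{j-1})=1$.
It is attained, because in finite dimension a seminorm attains its minimum on
each affine subspace and induces a continuous seminorm on the quotient. Then
\eqref{eq:lower} holds and $\mu_j\ge\mu_{j-1}$. For a minimizer $x$, the earlier
cases of \eqref{eq:upper} and \eqref{eq:lower} give
\[
q(E_{\cF_{j-1}}x)\le\sum_{i=1}^{j-1}q\bigl((E_{\cF_i}-E_{\cF_{i-1}})x\bigr)
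\lesssim\sum_{i=1}^{j-1}\mu_i\dist(x,\cF_{i-1})\lesssim q(x).
\]
Thus $y=x-E_{\cF_{j-1}}x$ is orthogonal to $\cF_{j-1}$, with $\|y\|_2=1$ and
$q(y)\lesssim\mu_j$.

Call $z$ \emph{controlled} if $\|z\|\lesssim1$ and $q(z)\lesssim\mu_j$. The
operator $y$ and the matrix units $e^i_{ab}$ of the blocks of $\cF_{j-1}$ are
controlled. By (Q1), so are sums, products and adjoints of boundedly many
controlled operators. It suffices to find a split or a merge whose matrix units
are controlled. Put $e_i=e^i_{11}$.

Suppose that $w=e_iwe_i$ is controlled and self-adjoint, and that two of its
eigenvalues on the range of $e_i$ differ by $\gtrsim1$. Then two consecutive
eigenvalues differ by $\gtrsim1$. Let $f$ be zero below this gap, one above it,
and linear across it. By (Q4), $p=e_if(w)$ is a controlled projection different
from $0$ and $e_i$. The operators $e^i_{a1}pe^i_{1b}$ and
$e^i_{a1}(e_i-p)e^i_{1b}$ then give the required split.

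Since $y=\sum e^i_{aa}ye^k_{bb}$, one of the controlled operators
$z=e^i_{1a}ye^k_{b1}$ has $\|z\|\gtrsim1$. If $i=k$, then
$\Tr z=\Tr(ye^i_{ba})=0$, so the real or the imaginary part of $z$ can serve as
$w$. Let $i\ne k$ and $\beta=\|z\|^2/2$. If $z^*z$ on the range of $e_k$, or
$zz^*$ on the range of $e_i$, has an eigenvalue at most $\beta$, it can serve as
$w$. Otherwise put $v=zf(z^*z)$ with $f(t)=\max(t,\beta)^{-1/2}$. Then $v$ is
controlled, $v^*v=e_k$ and $vv^*=e_i$. The operators $e^i_{a1}ve^k_{1b}$ and
their adjoints merge the two blocks.

The construction ends after fewer than $s^2$ steps, so the constants stay
bounded.
\end{proof}

Define $\kappa(1)=1$ and $\kappa(m)=m+1$ for $m\ge2$. The next lemma selects one
algebra from the chain. Its second estimate allows the selection to be repeated
inside each block without a loss in the exponent.

\begin{lem}\label{lem:cut}
Let $0<\eps\le1$ and $\delta_H(A,B)\lesssim\eps^{\kappa(s)}$. There is an algebra
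$\cT\subseteq\cL_S$ such that, with $\cM=\cL_A\otimes\cT$ and $G=H-E_{\cM'}H$,
\[
\dist(G,\cM)\lesssim\eps,\qquad
q(G)\lesssim\eps^{\kappa(m_i)}\quad\text{for every multiplicity $m_i$ of $\cT$.}
\]
\end{lem}

\begin{proof}
Put $G_1=H-E_{\cL_A'}H$. By \eqref{eq:twirl}, (Q1) and (Q2), we have
$q(G_1)\lesssim\eps^{\kappa(s)}$. If $s=1$, take $\cT=\C$ and apply (Q3).

Let $s\ge2$, and let $\ell_j$ be the level of the algebra $\cF_j$ in
Lemma~\ref{lem:flag}. Choose the largest $j$ with
\[
\mu_j\le\eps^{s-\ell_j},
\]
and set $\cT=\cF_j$. Then $G=G_1+G_2$, where
\[
G_2=\int[H-G_1,u]\,u^*\,du\in\cL_{S\cup B}
\]
and $u$ runs over the unitaries of $\cT$. By \eqref{eq:upper},
$q(G_2)\lesssim\mu_j+\eps^{s+1}\lesssim\eps^{s-\ell_j}\le\eps$. By (Q3), $G$ is
within $O(\eps)$ of $\Pi G_1+\Pi G_2$.

The coefficients $x\in\cL_S$ of $\Pi G_1\in\cL_A\otimes\cL_S$ satisfy
$q(x)\lesssim\eps^{s+1}$, by \eqref{eq:slice}. Either $j=J$, or
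$\mu_{j+1}>\eps^s$ by the choice of $j$. In view of \eqref{eq:lower}, both cases
give $\dist(\Pi G_1,\cM)\lesssim\eps$.

For $\Pi G_2\in\cL_S$, let $k\ge j$ be the last index with $\ell_k=\ell_j$.
Either $k=J$, or $\mu_{k+1}>\eps^{s-\ell_{k+1}}\ge\eps^{s-\ell_j-1}$. Both cases
give $\dist(\Pi G_2,\cF_k)\lesssim\eps$. The steps from $\cF_j$ to $\cF_k$ only
split blocks of size one, on which $\cT$ acts by scalars. Hence $\cF_k$ is
spanned by $\cT$ and by projections in $\cL_S$ that commute with $\cT$, so
$\cF_k\subseteq\cM+\cM'$.

We conclude that $\dist(G,\cM+\cM')\lesssim\eps$. The projection
${\rm id}-E_{\cM'}$ fixes $G$ and maps $\cM+\cM'$ into $\cM$, which gives the
first estimate.

If $j=0$, then $G=G_1$ and the only multiplicity is $s$, so the second estimate
holds. If $j>0$, we use $q(G)\lesssim\eps^{s-\ell_j}$ and
\[
s-\ell_j=\sum_l\bigl(n_l(m_l-1)+1\bigr)\ge\kappa(m_i).
\]
The inequality is clear if $m_i=1$ or if there are at least two blocks.
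Otherwise $n_i,m_i\ge2$, and the sum is at least $2m_i-1\ge m_i+1$.
\end{proof}

\begin{prop}\label{prop:star}
Let $H$ be self-adjoint on
$\hilb_S\otimes\hilb_{A_1}\otimes\dots\otimes\hilb_{A_r}$, let $0<\eps\le1$, and
suppose that
\[
\delta_H(A_j,A_{j+1}\cup\dots\cup A_r)\lesssim\eps^{\kappa(s)}\qquad(1\le j<r).
\]
Then there are mutually commuting algebras $\cT_1,\dots,\cT_r\subseteq\cL_S$ and
self-adjoint $h_j\in\cL_{A_j}\otimes\cT_j$ with $\|h_j\|\lesssim1$ and
$\|H-\sum_jh_j\|\lesssim\eps$.
\end{prop}

\begin{proof}
We use induction on $r$. For $r=1$ take $\cT_1=\cL_S$ and $h_1=H$. For $r>1$
apply Lemma~\ref{lem:cut} with $A=A_1$ and $B=A_2\cup\dots\cup A_r$, and set
$\cT_1=\cT$ and $h_1=E_\cM G$. The remainder $H'=H-G$ lies in $\cM'$. Hence
$H'=\bigoplus_iI_{n_i}\otimes H_i$, with $H_i$ acting on $\C^{m_i}\otimes\hilb_B$.

For $b\in\cL_B$ we have
$\ad_{H'}(\ad_H^kb)=\ad_H^{k+1}b-[G,\ad_H^kb]$. By induction on $k$, this gives
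$\|\ad_{H'}^kb-\ad_H^kb\|\lesssim q(G)\|b\|$ for $k<(\dim\hilb)^2$. Restricting
to the $i$th block, we obtain for $2\le j<r$
\[
\delta_{H_i}(A_j,A_{j+1}\cup\dots\cup A_r)
\lesssim\eps^{\kappa(s)}+q(G)\lesssim\eps^{\kappa(m_i)}.
\]
The induction hypothesis for $H_i$ yields algebras $\cT_{j,i}\subseteq M_{m_i}$
and operators $h_{j,i}$ for $j\ge2$. Take
$\cT_j=\bigoplus_iI_{n_i}\otimes\cT_{j,i}$ and
$h_j=\bigoplus_iI_{n_i}\otimes h_{j,i}$.
\end{proof}

\subsection{Assembling the separators}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The bound $\alpha(\graph)\le1/(2d+2)$ is Proposition~\ref{prop:sharp} below, so
we prove the inequality. Constants depend only on $\lambda$ and $r$. Note that
every clique has dimension at most $1/\lambda$. Write $\eta=\eta(\cR)$ and
$\eps=\eta^{1/(2d+2)}$. By (F2) and the bound $\gamma(\cR)\le2$, we may assume
that $\eps$ is positive and small.

If two cliques meet, all separators on the path between them contain their
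intersection. These separators therefore coincide and equal the intersection.
Thus the cliques containing a separator $S$ form a subtree with $\nu(S)+1$
nodes, and any two of them meet exactly in $S$. Replacing each such subtree by a
star with a new centre $S$ gives a tree in which cliques and separators
alternate. We call it the incidence tree.

\emph{Step 1: one separator.} Fix $S$ and restrict $\cR$ to the cliques
containing $S$. Let $\sigma$ be the normalized operator $T$ of this subfamily.
It acts on a space of bounded dimension, and $\|\log\sigma\|\lesssim1$. By
Lemma~\ref{lem:defect}, its global information is $O(\eta)$ and
$\|\sigma_C-\rho_C\|\lesssim\eps$. Every tree on these cliques is a junction
tree, so any one of them can be made a leaf. Hence \eqref{eq:cuts} and
Lemma~\ref{lem:comm} verify the hypothesis of Proposition~\ref{prop:star} for
$H=\log\sigma$ and the sets $C\setminus S$, since
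$\eta^{1/2}=\eps^{d+1}\le\eps^{\kappa(\dim\hilb_S)}$.

We obtain commuting algebras $\cT_{S,C}\subseteq\cL_S$ and bounded self-adjoint
$h_{S,C}\in\cL_{C\setminus S}\otimes\cT_{S,C}$. After adding a scalar to one of
them, $\prod_Ce^{h_{S,C}}$ is a state within $O(\eps)$ of $\sigma$. Put
\[
\varphi_{S,C}=\Tr_{C\setminus S}e^{h_{S,C}}\in\cT_{S,C},\qquad
\chi_{S,C}=\prod_{C'\supset S,\ C'\ne C}\varphi_{S,C'},\qquad
\omega_S=\prod_{C\supset S}\varphi_{S,C}.
\]
These operators are positive, and they and their inverses are bounded. The
operator $\chi_{S,C}$ commutes with $\cT_{S,C}$. Taking marginals of the product
shows that $\omega_S$ is a state and that
\begin{equation}\label{eq:local}
\|\rho_C-\chi_{S,C}\,e^{h_{S,C}}\|\lesssim\eps,\qquad
\|\rho_S-\omega_S\|\lesssim\eps .
\end{equation}

\emph{Step 2: one clique.} Let $C^\circ$ be the part of $C$ outside all
separators, and put
\[
\cA_C=\cL_{C^\circ}\otimes\bigotimes_{S\subset C}\cT_{S,C},\qquad
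\chi_C=\bigotimes_{S\subset C}\chi_{S,C}.
\]
The algebras $\cA_C$ commute with each other, and $\chi_C$ commutes with
$\cA_C$. By \eqref{eq:local}, $\chi_C^{-1}\rho_C$ is within $O(\eps)$ of
$\cL_{C\setminus S}\otimes\cT_{S,C}$ for each $S\subset C$. The orthogonal
projections onto these spaces act on different tensor factors, so
$\chi_C^{-1}\rho_C$ is within $O(\eps)$ of their intersection $\cA_C$. The space
$\chi_C\cA_C$ is closed under adjoints. It therefore contains a self-adjoint
$\xi$ of trace one with $\|\xi-\rho_C\|\lesssim\eps$.

Both $\xi_S$ and $\omega_S$ lie in $\chi_{S,C}\cT_{S,C}$. Hence, with $\pi$ the
maximally mixed state on $C^\circ$,
\[
\omega_C=\xi+\sum_{S\subset C}(\omega_S-\xi_S)\otimes\pi\otimes
\bigotimes_{S'\subset C,\ S'\ne S}\omega_{S'}
\]
also lies in $\chi_C\cA_C$. Its marginal on each $S\subset C$ is $\omega_S$, and
$\|\omega_C-\rho_C\|\lesssim\eps$. For small $\eps$ it is a state, so
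$\omega_C=\chi_C\psi_C$ with $\psi_C\in\cA_C$ positive definite.

\emph{Step 3: the trace.} The family $\widetilde\cR=\{\omega_C\}$ is consistent.
Since $\sum_{C\supset S}\log\chi_{S,C}=\nu(S)\log\omega_S$, we have
$T(\widetilde\cR)=\prod_C\psi_C$, with commuting factors. Root the incidence
tree at a clique $C_0$ and take partial traces from the leaves inwards. We claim
that a clique $C$ with parent $S$, together with its descendants, leaves the
factor $\varphi_{S,C}$. Indeed, by induction it leaves
\[
\Tr_{C\setminus S}\Bigl(\psi_C\prod_{S'\subset C,\ S'\ne S}\chi_{S',C}\Bigr)
=\chi_{S,C}^{-1}\Tr_{C\setminus S}\omega_C=\chi_{S,C}^{-1}\,\omega_S=\varphi_{S,C}.
\]
At the root we are left with $\psi_{C_0}\chi_{C_0}=\omega_{C_0}$, so
$\Tr T(\widetilde\cR)=1$. By (F2), $\widetilde\cR$ has a Markov completion.
Thus $\gamma(\cR)\lesssim\eps$.
\end{proof}

\subsection{Arbitrary chordal graphs}

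For general graphs we use an effective {\L}ojasiewicz inequality \citep{DK,KS}.
Let $f$ be a real polynomial in $M$ variables of degree at most $k$, where
$k\ge2$, with nonempty zero set $Z$. Then on every compact set
\begin{equation}\label{eq:loj}
\dist(x,Z)^{k(3k-3)^{M-1}}\lesssim|f(x)|.
\end{equation}

\begin{prop}\label{prop:general}
For every $\graph$ we have $\alpha(\graph)\ge(6d^2)^{-M}$, where
$M=\sum_C(\dim\hilb_C)^2$.
\end{prop}

\begin{proof}
Constants depend on $\graph$ and $\lambda$. The sums of self-adjoint clique
terms form a real vector space of dimension at most $M$. On this space define
\[
f(H)=\sum_{\rm cuts}\ \sum_{k=0}^{d^2}\ \sum_{a,b}\|[\ad_H^kb,a]\|_2^2,
\]
where $a$ and $b$ run over bases of $\cL_A$ and $\cL_B$. The degree of $f$ is at
most $2d^2$, and $f(0)=0$.

Suppose that $f(H)=0$ and fix a cut. For $0\le k\le d^2$, the algebra generated
by the spaces $\ad_H^j\cL_B$, $j\le k$, equals $\cL_B\otimes\cT_k$ with
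$\cT_k\subseteq\cL_S$. Since $\dim\cL_S\le d^2$, two consecutive algebras
coincide, which gives an algebra $\cM$ invariant under $\ad_H$. So
$H\in\cM+\cM'$ is a sum of two commuting self-adjoint terms, supported on
$B\cup S$ and $A\cup S$. By (F3) for two cliques, $e^H/\Tr e^H$ has
${\rm I}(A:B\mid S)=0$. This holds for every cut, so the state is Markov by
\eqref{eq:cuts} and (F1).

Now let $\cR$ be $\lambda$-positive with $\eta(\cR)\le1/2$, and let $\sigma$ be
as in Lemma~\ref{lem:defect}. That lemma, \eqref{eq:cuts} and
Lemma~\ref{lem:comm} give $f(\log\sigma)\lesssim\eta(\cR)$. By \eqref{eq:loj}
with $k=2d^2$, there is a Markov state within $O(\eta(\cR)^\alpha)$ of $\sigma$,
where $\alpha=(6d^2)^{-M}$. Finally,
$\|\sigma_C-\rho_C\|\lesssim\eta(\cR)^{1/2}$.
\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

The first construction places a chain of weak couplings inside one separator.
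The second uses overlapping separators to multiply numbers along the graph.

\subsection{The exponent cannot be improved}

\begin{prop}\label{prop:sharp}
For every $\graph$ there are states $\rho_t$, converging to the maximally mixed
state as $t\downarrow0$, whose clique marginals $\cR_t$ satisfy
$\eta(\cR_t)\lesssim t^{2d+2}$ and $\gamma(\cR_t)\gtrsim t$ for small $t$, with
constants depending on $\graph$. Hence $\alpha(\graph)\le1/(2d+2)$.
\end{prop}

\begin{proof}
Choose adjacent cliques $C_1,C_2$ whose separator $S$ has dimension $d$, and
vertices $a\in C_1\setminus S$ and $b\in C_2\setminus S$. Let $Z_a,Z_b$ be
nonscalar self-adjoint operators on these vertices. For an orthonormal basis
$|1\rangle,\dots,|d\rangle$ of $\hilb_S$, put $Q_j=|j\rangle\langle j|$ and
\[
W_0=Z_a\otimes Q_1,\qquad
W_j=|j\rangle\langle j+1|+|j+1\rangle\langle j|\quad(1\le j<d),\qquad
W_d=Z_b\otimes Q_d .
\]
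Let $\rho(\theta)$ be the state proportional to $\exp\sum_j\theta_jW_j$, and put
$\rho_t=\rho(t,\dots,t)$.

The sums $\sum_{i<j}\theta_iW_i$ and $\sum_{i>j}\theta_iW_i$ are supported on
$C_1$ and $C_2$, and their product is zero. By (F3), $\rho(\theta)$ is Markov
whenever some $\theta_j$ vanishes. The function
$\theta\mapsto\gI(\graph)_{\rho(\theta)}$ is analytic and nonnegative, so it
vanishes together with its gradient on each hyperplane $\theta_j=0$. Every
monomial of its Taylor series is therefore divisible by
$\theta_0^2\cdots\theta_d^2$. Lemma~\ref{lem:defect}(iii) and Pinsker's
inequality give
\begin{equation}\label{eq:small}
\eta(\cR_t)\lesssim t^{2d+2},\qquad
\|\log T(\cR_t)-\log\rho_t\|\lesssim t^{d+1}.
\end{equation}

Let $\mathcal X$ be the set of self-adjoint $H$ such that $\ad_H^k\cL_a$
commutes with $\cL_b$ for all $k$. It is a closed cone, invariant under adding
scalars. By Lemma~\ref{lem:comm}, it contains the logarithm of every Markov
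state. We claim that $W=\sum_jW_j\notin\mathcal X$. Let $\cM$ be the algebra
generated by all $\ad_W^k\cL_a$. For $x\in\cL_a$ we have
$[W,x]=[Z_a,x]\otimes Q_1$, so $Q_1\in\cM$ by \eqref{eq:slice}. If
$Q_1,\dots,Q_j\in\cM$ and $j<d$, then $\cM$ contains
\[
Y_j=[W,Q_1+\dots+Q_j]=|j+1\rangle\langle j|-|j\rangle\langle j+1|,
\]
and hence $Q_{j+1}=-Y_j^2-Q_j$. Thus $Y_{d-1}\in\cM$. If $W\in\mathcal X$, the
invariant algebra $\cM'$ contains $\cL_b$, and the argument that gave
$Q_1\in\cM$ gives $Q_d\in\cM'$. But $[Q_d,Y_{d-1}]\ne0$. This proves the claim,
and it follows that $\dist(\log\rho_t,\mathcal X)=t\dist(W,\mathcal X)\gtrsim t$.

Let $\omega$ be a Markov state with clique marginals within a small distance
$\gamma$ of $\cR_t$. By (F2), $\|\log\omega-\log T(\cR_t)\|\lesssim\gamma$.
Together with \eqref{eq:small}, this gives $t\lesssim\gamma+t^{d+1}$. Hence
$\gamma\gtrsim t$ for small $t$.
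\end{proof}

\begin{rem}
On a chain of three qubits the defect above is of sixth order in the couplings.
The Pauli family in Example~4.3 of \citet{LZ} has a defect of fourth order.
\end{rem}

\subsection{Overlapping separators can destroy stability}

Let $F_0=F_1=1$ and $F_i=F_{i-1}+F_{i-2}$. All constants in this subsection are
absolute.

\begin{thm}[Overlapping separators]\label{thm:unstable}
There are constants $c_0,K,\lambda>0$ such that the following holds for every
$n\ge2$. There is a connected chordal graph $\graph_n$ on at most $Kn$ qubits,
with degrees at most $K$ and cliques of at most $1400$ vertices. For each
$0<t\le1/2$, it carries a state whose clique marginals $\cR_t$ are
$\lambda$-positive and satisfy
\[
\eta(\cR_t)\le Kt^{2F_n},\qquad\gamma(\cR_t)\ge c_0t .
\]
In particular, $\alpha(\graph_n)\le1/(2F_n)$.
\end{thm}

The numbers $x_i=t^{F_i}$ satisfy $x_i=x_{i-1}x_{i-2}$ and almost satisfy
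$x_n=0$. Every exact solution of these equations has $x_0x_1=0$. We express the
equations as commutation relations between local projections.

Start with \emph{data qubits} $0,\dots,n$. Write $u(z)=(1,z)$ for $z\in\C$ and
$u(\infty)=(0,1)$. Let $\zeta=|001\rangle-|110\rangle$. For $x,y,z\in\C$,
\begin{equation}\label{eq:product}
u(x)\otimes u(y)\otimes u(z)\perp\zeta\quad\Longleftrightarrow\quad z=xy .
\end{equation}
Let $\Theta_0$ consist of $(1,1,1)$ and the six triples in $\{0,\infty\}^3$ other
than $(0,0,\infty)$ and $(\infty,\infty,0)$. The seven corresponding product
vectors form a basis of $\zeta^\perp$. Consider the following rank-one
projections.
\begin{enumerate}[(i)]
\item On qubit $i$, the projections $p_{i,0},p_{i,1},p_{i,\infty},p_{i,*}$ onto
$u(0),u(1),u(\infty),u(x_i)$.
\item For $i\ge2$ and $\tau=(f,g,h)\in\Theta_0\cup\{(*,*,*)\}$, the product
$p_{i,\tau}=p_{i-2,f}\otimes p_{i-1,g}\otimes p_{i,h}$.
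\item For $i\ge2$, the projection $p_{i,\zeta}$ onto $\zeta$ on qubits
$i-2,i-1,i$.
\end{enumerate}
Denote a general member of this list by $p_e$. We \emph{link} each $p_{i,\tau}$
to its three factors and to $p_{i,\zeta}$. These linked pairs commute. We also
link $p_{n,0}$ to $p_{n,*}$, and call this pair \emph{exceptional}.

For each unlinked pair acting on a common data qubit, add a new qubit, called a
\emph{switch}. Assign its projection $|0\rangle\langle0|$ to one member of the
pair and $|1\rangle\langle1|$ to the other. Let $\pi_e$ be the tensor product of
the projections assigned to $p_e$, and put $P_e=p_e\otimes\pi_e$. Finally,
enlarge the family $\{P_e\}$ by the projection $|0\rangle\langle0|$ of each
switch. Let $S_e$ be the set of qubits on which $P_e$ acts. Each data qubit is
used by at most $4+3\cdot9=31$ of the $p_e$, so the sets $S_e$ have bounded size.

\begin{lem}\label{lem:rigid}
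The projections $P_e$ commute, apart from the exceptional pair. If
$P_e'\in\cL_{S_e}$ are mutually commuting projections with
$\|P_e'-P_e\|\le\gamma$ for all $e$, then $\gamma\gtrsim t$.
\end{lem}

\begin{proof}
Every $P_e$ is diagonal on the switches. An unlinked pair with a common data
qubit has product zero. In every other nonexceptional pair the parts acting on
the data qubits commute. This proves the first statement.

For the second we may assume that $\gamma$ is small. Conjugating each switch by
a unitary $I+O(\gamma)$, we can arrange that its perturbed projection is exactly
$|0\rangle\langle0|$. This preserves supports and moves each $P_e'$ by
$O(\gamma)$. Each $P_e'$ is now block diagonal in its switches. Its blocks are
projections within $O(\gamma)$ of the blocks of $P_e$, so they have the same
ranks. Hence $P_e'=p_e'\otimes\pi_e$, where $p_e'=p_e+O(\gamma)$ has rank one.
Linked projections share no switch, so linked pairs among the $p_e'$ commute.

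For $\tau=(f,g,h)$, the projection $p_{i,\tau}'$ commutes with $p_{i-2,f}'$,
$p_{i-1,g}'$ and $p_{i,h}'$. It therefore projects onto one of their eight joint
eigenvectors, and by closeness it is their tensor product. It also commutes with
$p_{i,\zeta}'$ and is nearly orthogonal to it, hence orthogonal to it. For each
$i\ge2$, the eight product vectors spanning the ranges of the $p_{i,\tau}'$ thus
lie in a hyperplane of $\C^8$ and are linearly dependent.

Choose invertible matrices $g_i=I+O(\gamma)$ that map the ranges of
$p_{i,0}',p_{i,1}',p_{i,\infty}'$ to the lines through $u(0),u(1),u(\infty)$.
Then $g_i$ maps the range of $p_{i,*}'$ to the line through some $u(x_i')$, with
$x_i'=x_i+O(\gamma)$. Apply $g_{i-2}\otimes g_{i-1}\otimes g_i$ to the eight
dependent vectors. Seven of the images form a basis of $\zeta^\perp$, so the
eighth lies in $\zeta^\perp$. By \eqref{eq:product}, $x_i'=x_{i-1}'x_{i-2}'$.

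The projections $p_{n,0}'$ and $p_{n,*}'$ commute, and they are not orthogonal
because $x_n\le1/2$. So they are equal, and $x_n'=0$. The recursion forces
$x_0'=0$ or $x_1'=0$. Since $x_0=x_1=t$, we obtain $t\lesssim\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
\emph{The graph.} Give data qubit $i$ the position $i$. Give each switch the
position of a data qubit shared by its pair. Join two of these vertices if their
positions differ by at most two. This is a connected interval graph in which
every $S_e$ is complete. For each member $P_e$ of the enlarged family, add a
qubit $v_e$ with neighbourhood $S_e$. Adding these vertices preserves chordality
and gives $\graph_n$. At most $1+\binom{31}2=466$ vertices have any one position.
Hence the degrees are bounded, there are $O(n)$ vertices, and cliques have at
most $3\cdot466+1$ vertices.

\emph{The marginals.} Let $X_e,Y_e,Z_e$ be the Pauli matrices on $v_e$. On the
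clique $\{v_e\}\cup S_e$, prescribe the state proportional to
$I+\frac13Z_eP_e$. On every other clique, prescribe the maximally mixed state.
This family $\cR_t$ is $\lambda$-positive for an absolute $\lambda$, and all
separator marginals are maximally mixed. If $e_0,e_1$ index the exceptional
pair, then $\cR_t$ consists of the marginals of
\[
2^{-|V|}\bigl(I+\tfrac13Z_{e_0}P_{e_0}+\tfrac13Z_{e_1}P_{e_1}\bigr)
\prod_{e\ne e_0,e_1}\bigl(I+\tfrac13Z_eP_e\bigr).
\]
Indeed, the factors are positive definite and commute, and tracing out $v_e$
removes the term containing $Z_e$.

\emph{The defect.} Put $L_e=\log(I+\frac13Z_eP_e)$. Then
\[
T(\cR_t)=2^{-|V|}\exp(L_{e_0}+L_{e_1})\prod_{e\ne e_0,e_1}\bigl(I+\tfrac13Z_eP_e\bigr).
\]
Tracing out $v_e$ for $e\ne e_0,e_1$ shows that $\Tr T(\cR_t)$ is the normalized
trace of $\exp(L_{e_0}+L_{e_1})$. This operator acts on boundedly many qubits
and depends smoothly on the single real parameter $x_n$. By the
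Golden--Thompson inequality, its normalized trace is at most one for all real
$x_n$, and it equals one at $x_n=0$. Hence
$\eta(\cR_t)\lesssim x_n^2=t^{2F_n}$.

\emph{The distance.} Let $\omega$ be Markov, with clique marginals within a
small distance $\gamma$ of $\cR_t$, and put $H=\log\omega$. Let $\cM_e$ be the
algebra generated by all $\ad_H^k\cL_{v_e}$. The set $S_e$ separates $v_e$ from
all remaining vertices. By Lemma~\ref{lem:comm},
$\cM_e=\cL_{v_e}\otimes\cT_e$ with $\cT_e\subseteq\cL_{S_e}$. For $f\ne e$, the
invariant algebra $\cM_e'$ contains $\cL_{v_f}$ and hence $\cM_f$. So the
algebras $\cT_e$ commute with each other.

The vertex $v_e$ lies in no separator and only in the clique
$C=\{v_e\}\cup S_e$. By (F2),
\[
[H,X_e]=[\log\omega_C,X_e]=[L_e,X_e]+O(\gamma)
=i(\log2)\,Y_e\otimes P_e+O(\gamma).
\]
The constant is absolute, since only the clique $C$ is involved. The left-hand
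side lies in $\cM_e$. Therefore $\cT_e$ contains a self-adjoint operator within
$O(\gamma)$ of $P_e$. Its spectral projection $P_e'$ for the eigenvalues above
$1/2$ is also within $O(\gamma)$ of $P_e$. The projections $P_e'\in\cT_e$
commute, so Lemma~\ref{lem:rigid} gives $\gamma\gtrsim t$.
\end{proof}

Taking $t=1/2$ gives marginals at constant distance from all Markov marginals,
with defect $O(4^{-F_n})$. Thus, even for qubits, bounded degree and fixed
$\lambda$, no function of $\eta(\cR)$ that tends to zero with $\eta(\cR)$ bounds
$\gamma(\cR)$ on all chordal graphs.

\begin{cor}\label{cor:worst}
Fix $w\ge1400$. Among connected, noncomplete chordal graphs on at most $n$ qubits
with cliques of at most $w$ vertices, the smallest stability exponent is
$2^{-\Theta(n)}$ as $n\to\infty$, with constants depending on $w$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:unstable} and
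$F_m\ge2^{(m-1)/2}$. A chordal graph on $n$ vertices has at most $n$ cliques, so
Proposition~\ref{prop:general} applies with $d\le2^w$ and $M\le4^wn$.
\end{proof}

\begin{rem}
We have not tried to reduce the constant $1400$. For small graphs with
overlapping separators, such as the seven-vertex example of \citet{LZ},
Propositions~\ref{prop:general} and~\ref{prop:sharp} bound the exponent but do
not determine it. The constants in our upper bounds depend on $\lambda$, and we
make no claim about singular marginals.
\end{rem}

\appendix

\section{Proof of Lemma~\ref{lem:comm}}\label{app}

We use a resolvent formula for the loss of relative entropy, in the manner of
\citet{CV}. Fixing the dimension allows us to keep the exponent $1/2$. Write
$\iota={\rm I}(A:B\mid S)_\rho$ and assume $\|a\|,\|b\|\le1$. Constants depend
only on $\lambda$ and $\dim\hilb_V$.

Let $\tau=\rho_{A\cup S}\otimes I_B/\dim\hilb_B$. Then $\tau\succeq\lambda I$ and
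$\iota={\rm D}(\rho\|\tau)-{\rm D}(\rho_{B\cup S}\|\tau_{B\cup S})$. The map
$\Lambda(X)=\tau X\rho^{-1}$ has spectrum in $[\lambda,1/\lambda]$ and is
positive for the inner product $\langle X,Y\rangle_\rho=\Tr(X^*Y\rho)$. Put
$X_t=(t+\Lambda)^{-1}I$, and let $Y_t\in\cL_{B\cup S}$ be the same operator for
the marginals on $B\cup S$. Lemmas~A.3 and~A.6 and Proposition~A.4 of \citet{LZ}
give
\[
\iota=\int_0^\infty\bigl\langle X_t-Y_t,\,(t+\Lambda)(X_t-Y_t)\bigr\rangle_\rho\,dt
\ \ge\ \lambda\int_1^2\|X_t-Y_t\|_2^2\,dt .
\]
Since $[Y_t,a]=0$, it follows that $\int_1^2\|[X_t,a]\|^2\,dt\lesssim\iota$.

By Cramer's rule, $\det(t+\Lambda)\,[X_t,a]$ is an operator-valued polynomial in
$t$ of degree less than $(\dim\hilb_V)^2$. Its $L^2$ norm on $[1,2]$ is
$O(\iota^{1/2})$. All norms on this space of polynomials are equivalent, so its
coefficients are $O(\iota^{1/2})$. Fix a contour $\Gamma$ in the open right
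half-plane that surrounds $[\lambda,1/\lambda]$ at positive distance. On
$\Gamma$ we have $|\det(z-\Lambda)|\gtrsim1$, and hence
$\|[(z-\Lambda)^{-1}I,a]\|\lesssim\iota^{1/2}$.

For complex $w$ with $|w|\le1$, put
\[
U_w=\tau^w\rho^{-w}=\Lambda^wI=\frac1{2\pi i}\int_\Gamma z^w(z-\Lambda)^{-1}I\,dz .
\]
Then $\|[U_w,a]\|\lesssim\iota^{1/2}$. Both $U_w$ and $U_w^{-1}$ are bounded, so
the same estimate holds for $U_w^{-1}$. Since $\tau$ commutes with $b$, we have
$\rho^wb\rho^{-w}=U_w^{-1}bU_w$. As $[a,b]=0$, this gives
\[
\Bigl\|\sum_{k\ge0}\frac{w^k}{k!}\,[\ad_H^kb,a]\Bigr\|
=\|[\rho^wb\rho^{-w},a]\|\lesssim\iota^{1/2}\qquad(|w|\le1).
\]
Cauchy's estimate for the Taylor coefficients completes the proof. \qed

\end{document}
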